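\documentclass[aip,amssymb,amsmath,preprint]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Exact mean-field game models for homogeneous flocking: a discount threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field games have been proposed as optimal control explanations of empirical flocking models. We ask when a game is \emph{faithful}, meaning that its equilibria are exactly the solutions of the empirical model. We consider homogeneous flocking with a confining polynomial self-propulsion potential, running costs that are the sum of a control cost and a mean-field coupling, and classical equilibria with uniform growth and moment bounds. The control cost is quadratic or, in one dimension, any sufficiently regular uniformly convex function. For each control cost and discount rate $\rho\ge0$, there is essentially one coupling that makes every empirical solution an equilibrium. We prove that if $\rho$ is below the largest growth rate $\lambda_*$ of the empirical steady states, then further equilibria exist, and no game is faithful. In particular, no game with a long time average cost is faithful to a model with an unstable state. For the one-dimensional quartic model with self-propulsion strength $\alpha\le1/2$, the bound is sharp at every subcritical noise level: an explicit game is faithful for all $\rho>\lambda_*$. For general potentials and dimensions, the same threshold determines whether this game has extra equilibria arbitrarily close to the empirical rule.
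\end{abstract}

\maketitle

\begin{quotation}
The members of a flock may be obeying a mechanical alignment rule, or each may be minimizing a cost. If these were two descriptions of the same behavior, a designer could obtain flocking from selfish agents simply by choosing their costs. We show that there is an obstacle. Forward-looking agents can sustain a departure from the rule merely by expecting it. Such expectations are amplified backward in time by the very instability that creates the flock, and they are damped by discounting. For a standard one-dimensional model with moderate self-propulsion, we locate the balance exactly. The rule can be made the only equilibrium behavior when agents discount the future faster than the flock forms, and it cannot when they discount more slowly.
\end{quotation}

\section{Introduction}

Many continuum models of collective behavior begin with a postulated rule for a single agent. In the homogeneous flocking model, the agent's velocity is driven by self-propulsion, by noise, and by relaxation toward the mean velocity of the population. When the noise is small, the zero mean state is unstable and the population selects a direction \cite{dawson,tugaut,barbaro}. We refer to this model as \emph{empirical}, or \emph{uncontrolled}.

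A mean-field game (MFG) \cite{lasry,huang} postulates a cost instead, and derives the behavior as a Nash equilibrium. The \emph{inverse modeling} problem is to find costs that produce a given behavior. It contains two requirements. The game should \emph{reproduce} the empirical model: every empirical solution should be an equilibrium. It should also have no other equilibria, since otherwise the costs neither predict nor enforce the behavior. We call such an additional equilibrium a \emph{phantom}, and we call a game that meets both requirements \emph{faithful}.

Without self-propulsion, a quadratic cost leads to a linear consensus rule \cite{nourian}. For models with a phase transition, the agreement has mostly been qualitative. Yin, Mehta, Meyn and Shanbhag \cite{yin} found a synchronization transition in an oscillator game (see also Ref.~\onlinecite{ccs}). Grover, Bakshi and Theodorou \cite{gbt}, whose work is our starting point, proposed a flocking game with a long time average cost. They recovered the pitchfork bifurcation of the empirical model numerically. They also found a branch of steady states, and a restabilization of the zero mean state, that the empirical model lacks. Ref.~\onlinecite{groverhuo} continues this program for a kinetic model. Quantitative agreement has been obtained in the limit of infinitely myopic agents \cite{degond,bardi}. The literature on inverse problems for MFGs \cite{ding,liu} addresses a different question, the recovery of a cost from data generated by a game. To our knowledge, it has not been determined when a faithful game exists for a model with a flocking transition.

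We obtain the following results for the class of games and equilibria defined in Section~\ref{sec:mfg}. The control cost is quadratic in any dimension, or regular and uniformly convex in one dimension, and the coupling is arbitrary. Let $\rho$ be the discount rate, and let $\lambda_*$ be the largest linear growth rate among the empirical steady states.
\begin{enumerate}
\item For each control cost and each $\rho\ge0$, the coupling that reproduces the empirical model exists and is essentially unique (Lemma~\ref{lem:exact}). For a quadratic control cost, it is a multiple of the coupling of Ref.~\onlinecite{gbt} plus one explicit term.
\item If $\rho<\lambda_*$, every reproducing game has phantoms arbitrarily close to the empirical rule (Theorem~\ref{thm:no}). In one dimension, the unstable state even becomes the limit of an equilibrium from every nearby initial density. Thus, in the flocking regime, no adjustment of the costs within this class can make the game of Ref.~\onlinecite{gbt} faithful.
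\item If $\rho>\max(\lambda_*,0)$, the explicit game has no phantoms close to the rule, and it is faithful unless it has a stationary phantom (Theorem~\ref{thm:red}). This holds in every dimension.
\item For a class of even one-dimensional potentials, including the quartic with $\alpha\le1/2$, the explicit game is faithful for every $\rho>\max(\lambda_*,0)$ (Theorem~\ref{thm:sharp}). The threshold is then sharp over the whole class of games.
\end{enumerate}

Several ingredients come from earlier work. In optimal growth theory, arbitrary dynamics can be optimal under heavy discounting \cite{boldrin}, while complicated dynamics require a minimum of impatience \cite{sorger,montrucchio}. Those results concern a single concave optimization problem. Here the desired dynamics are equilibria at every discount rate, and the obstruction is the existence of others. Our explicit coupling comes from completing a square; for $\rho=0$ this computation is familiar from the Dawson--G\"artner action and the mean-field Schr\"odinger problem \cite{dg,backhoff}. We use H\"ofer's Lyapunov functional for discounted potential games \cite{hofer}, and reflection coupling \cite{eberle} as applied to control problems by Conforti \cite{conforti}. The sharpness proof rests on a comparison inequality (Lemma~\ref{lem:ghs}) in the spirit of the Griffiths--Hurst--Sherman inequality \cite{emn}.

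\section{Uncontrolled formulation}\label{sec:unc}

Throughout, $U$ is a polynomial on $\R^d$ whose Hessian is uniformly positive definite outside a ball, and $\sigma>0$. We write
\[
a=-\nabla U,\qquad \Phi(x)=U(x)+\tfrac12|x|^2,\qquad D=\sigma^2/2,
\]
and let $\alpha$ be the least real number with $\nabla^2U\ge-\alpha I$. The main example is the quartic potential of Refs.~\onlinecite{barbaro,gbt},
\begin{equation}\label{eq:quartic}
U(x)=\alpha\left(\tfrac14|x|^4-\tfrac12|x|^2\right),\qquad\alpha>0.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal P$ be the set of probability measures with all moments finite. We identify a measure with its density when it has one. In the empirical model, the velocity of a representative agent obeys
\begin{equation}\label{eq:emp}
dX_t=[a(X_t)+\mu_t-X_t]\,dt+\sigma\,d\omega_t,\qquad\mu_t=\E X_t .
\end{equation}
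The drift equals $\mu_t-\nabla\Phi$, and is one-sided Lipschitz. Hence each $f_0\in\mathcal P$ determines a unique flow of laws $(f_t)_{t\ge0}$, which we call an \emph{empirical flow}. Each of its moments is bounded in time, because $x\cdot\nabla U\ge c|x|^2-C$.

We will use the following coupling estimate. Suppose that $dX=(k_t-\nabla\Phi(X))dt+\sigma d\omega$ with $X_0=x$, where $k$ is an adapted process. Reflection of the noise gives a solution $X'$ of the same equation, with the same $k$ and with $X_0'=x'$, such that
\begin{equation}\label{eq:couple}
\E|X_t-X_t'|\le Ce^{-ct}|x-x'|,
\end{equation}
and every moment of $X_t-X_t'$ is bounded in time. The constants depend only on $\Phi$ and $\sigma$. This is Eberle's estimate for potentials that are uniformly convex at infinity \cite{eberle}. The process $k$ cancels from the equation for $X-X'$ and does not affect the proof.

\subsection{Fixed Points and Stability Analysis}

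The steady states of Eq.~\eqref{eq:emp} are the densities
\[
f_\infty(x)\propto\exp\big([\mu_\infty\cdot x-\Phi(x)]/D\big)\quad\text{with}\quad\int x\,df_\infty=\mu_\infty .
\]
Fix one of them. Let $\mathcal L=D\Delta+(\mu_\infty-\nabla\Phi)\cdot\nabla$ and $P_t=e^{t\mathcal L}$. The lower bound on $\nabla^2\Phi$ gives $\|\nabla P_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$ for $t\le1$ (Ref.~\onlinecite{bgl}, Section 4.7). Together with Eq.~\eqref{eq:couple}, this yields
\begin{equation}\label{eq:grad}
\|\nabla P_t\phi\|_\infty\le Ce^{-ct}\min\big\{\|\nabla\phi\|_\infty,\ t^{-1/2}\|\phi\|_\infty\big\},\qquad t>0.
\end{equation}

It is convenient to describe perturbations of $f_\infty$ by vector fields. Let $\HH$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(f_\infty;\R^d)$, and let $\mathsf P$ be the orthogonal projection onto $\HH$. Define
\[
\nabla^*\zeta=-f_\infty^{-1}\dv(f_\infty\zeta),\qquad A=D\nabla\nabla^*,\qquad\Pi\zeta=\int\zeta\,df_\infty,\qquad\M=\Pi-A .
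\]
Since $-\mathcal L=D\nabla^*\nabla$ has discrete spectrum and a spectral gap, $A$ is self-adjoint and strictly positive on $\HH$, with compact resolvent. Moreover, $e^{-tA}\nabla\phi=\nabla P_t\phi$. The operators $A$ and $\M$ have the same form domain $\VV$, on which we use the norm $\|\nabla^*\zeta\|_{L^2(f_\infty)}$. The map $\nabla^*$ takes $\VV$ isometrically onto the mean zero functions in $L^2(f_\infty)$.

Write $f_t=f_\infty(1+\nabla^*\zeta)$, so that $\mu_t=\mu_\infty+\Pi\zeta$. For a bounded field $p$, the Fokker--Planck (FP) equation with drift $\mu_t-\nabla\Phi+p$ becomes
\begin{equation}\label{eq:zeta}
\partial_t\zeta=\M\zeta+\mathsf P\big[p+(\Pi\zeta+p)\nabla^*\zeta\big].
\end{equation}
Taking $p=0$ shows that $\M$ is the linearization of the empirical model. We define the growth rates
\[
\lambda(f_\infty)=\max\operatorname{spec}\M,\qquad\lambda_*=\sup_{f_\infty}\lambda(f_\infty).
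\]
On smooth gradient fields, $A\zeta=-\mathcal L\zeta+(\nabla^2\Phi)\zeta$. Therefore
\begin{equation}\label{eq:form}
\langle\zeta,\M\zeta\rangle=-\int\Big(D|\nabla\zeta|^2+\zeta\cdot(\nabla^2U)\zeta+|\zeta-\Pi\zeta|^2\Big)df_\infty ,
\end{equation}
and in particular $\lambda_*\le\alpha$.

When $d=1$ there are two further properties. The Feynman--Kac formula shows that $e^{-tA}$ has a positive symmetric kernel with respect to $f_\infty$. Also, $\M$ has at most one nonnegative eigenvalue, counted with multiplicity, because its quadratic form is negative on the hyperplane $\ker\Pi$.

\section{MFG Formulation}\label{sec:mfg}

We now replace the alignment force by a control,
\begin{equation}\label{eq:sde}
dX_t=[a(X_t)+u_t]\,dt+\sigma\,d\omega_t .
\end{equation}
A \emph{game} is a triple $(L,F,\rho)$ with $\rho\ge0$. Each agent minimizes
\[
\E\int_0^\infty e^{-\rho t}\big[L(X_t,u_t)+F(X_t,f_t)\big]dt
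\]
if $\rho>0$, and the corresponding long time average if $\rho=0$. The coupling $F:\R^d\times\mathcal P\to\R$ is arbitrary. The control cost is of one of two types.
\begin{itemize}
\item[(Q)] The dimension is arbitrary, and $L=\frac r2|u|^2$ with a constant $r>0$.
\item[(G)] The dimension is one, $L(x,u)$ is smooth with all derivatives of polynomial growth, $c\le L_{uu}\le C$, and $|L_{uuu}|\le C$.
\end{itemize}
The game of Ref.~\onlinecite{gbt} is of type (Q), with $\rho=0$. The separation of $L$ from $F$ is what makes the inverse problem meaningful. A cost such as $|u+x-\mu|^2$ would simply pay agents to obey the rule.

Let $H(x,z)=\sup_u[u\cdot z-L(x,u)]$. The Hamilton--Jacobi--Bellman (HJB) equation and its feedback control are
\begin{equation}\label{eq:hjb}
\begin{gathered}
\rho v-\partial_tv-D\Delta v-a\cdot\nabla v+H(x,-\nabla v)=F(x,f_t)-\kappa(t),\\
u=\nabla_zH(x,-\nabla v).
\end{gathered}
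\end{equation}
The free function $\kappa$ has no effect on the control. When $\rho=0$, it includes the ergodic constant.

An \emph{equilibrium} is a pair $(v,f)$ with the following properties:
\begin{itemize}
\item $v\in C^{1,2}([0,\infty)\times\R^d)$ solves Eq.~\eqref{eq:hjb}, and $|\nabla v|$ is bounded by a polynomial in $|x|$ that does not depend on $t$;
\item $f_t$ is the law of a solution of Eq.~\eqref{eq:sde} under this feedback, and each moment of $f_t$ is bounded in time.
\end{itemize}
Whenever the costs are integrable, the usual verification argument shows that $u$ is a best response among controls for which state and control have bounded moments.

A game \emph{reproduces} the empirical model if, for every $f_0\in\mathcal P$, the empirical flow is the flow of an equilibrium. A \emph{phantom} is an equilibrium whose flow is not empirical. A reproducing game without phantoms is \emph{faithful}.

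To compare an equilibrium with the empirical rule, let $\mu_t$ be the mean of $f_t$, and set
\[
p(t,x)=u(t,x)-(\mu_t-x),\qquad\bar p(t)=\int p\,df_t .
\]
Then
\begin{equation}\label{eq:mudot}
\dot\mu=\int a\,df_t+\bar p,
\end{equation}
so an equilibrium with $\bar p\not\equiv0$ is a phantom.

Put $\ell(x,\mu)=\nabla_uL(x,\mu-x)$. Let $V=\frac r2|x-\mu|^2$ in case (Q), and $V=-\int_0^x\ell(y,\mu)dy$ in case (G). In both cases $\nabla_xV=-\ell$. Define
\begin{align*}
R(x,\mu)&=-\nabla_\mu V,\\
K(x,\mu,\pi)&=H(x,\ell+\pi)-H(x,\ell)-(\mu-x)\cdot\pi,\\
F_L(x,f)&=\rho V+R\cdot\int a\,df-D\Delta V-(a+\mu-x)\cdot\nabla V-L(x,\mu-x),
\end{align*}
where in the last line $\mu$ is the mean of $f$. In case (G), set $r(x,\mu)=L_{uu}(x,\mu-x)$. In both cases,
\begin{equation}\label{eq:K}
\begin{gathered}
\nabla_xR=rI,\qquad K=0,\quad\nabla_\pi K=0,\quad\nabla^2_\pi K=r^{-1}I\quad\text{at }\pi=0,\\
r\text{ and }\nabla_\pi^2K\text{ are bounded, and Lipschitz in }(\mu,\pi)\text{ uniformly in }x.
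\end{gathered}
\end{equation}
Substitute $v=V(x,\mu_t)-w$ into Eq.~\eqref{eq:hjb}, and use Eq.~\eqref{eq:mudot} and the identity $H(x,\ell)=(\mu-x)\cdot\ell-L(x,\mu-x)$. The result is
\begin{equation}\label{eq:w}
\begin{gathered}
\rho w-\partial_tw-D\Delta w-(\mu_t-\nabla\Phi)\cdot\nabla w-K(x,\mu_t,\nabla w)
=\bar p\cdot R(x,\mu_t)+F_L-F+\kappa,\\
p=\nabla_\pi K(x,\mu_t,\nabla w).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:exact}
A game $(L,F,\rho)$ reproduces the empirical model if and only if $F(x,f)-F_L(x,f)$ is independent of $x$ for every $f\in\mathcal P$.
\end{lemma}
\begin{proof}
If the difference is independent of $x$, then $w=0$ and $p=0$ solve Eq.~\eqref{eq:w} along each empirical flow.

Conversely, consider an equilibrium whose flow is the empirical flow from $f_0$. Subtracting the two FP equations gives $\dv(pf_t)=0$ for $t>0$. In case (G), $pf_t$ is constant and integrable, so it vanishes. In case (Q), $p=\nabla w/r$, and testing with $w$ gives $\int|p|^2df_t=0$. Since $f_t>0$ for $t>0$, continuity gives $p\equiv0$, and hence $\nabla w\equiv0$. Equation~\eqref{eq:w} at $t=0$ now shows that $(F-F_L)(\cdot,f_0)$ is constant.
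\end{proof}

For $L=\frac12|u|^2$, the coupling is, up to a constant,
\begin{equation}\label{eq:F}
F(x,f)=\frac{1+\rho}{2}\,|x-\mu|^2+(x-\mu)\cdot\Big(\nabla U(x)-\int\nabla U\,df\Big).
\end{equation}
We call this the \emph{explicit game}. From now on all games reproduce the empirical model, and we absorb $F_L-F$ into $\kappa$.

\subsection{Patient Agents: Existence of Phantoms}

Fix a steady state $f_\infty$ with $\lambda=\lambda(f_\infty)>\rho$. In this subsection, $r$ and $R$ without arguments are evaluated at $\mu=\mu_\infty$.

\subsubsection{Spectrum of the linearized backward equation}

Define the matrix kernel $\Gamma$ by
\[
\Gamma(t)\xi=\int r^{-1}e^{-tA}(r\xi)\,df_\infty,\qquad\xi\in\R^d,
\]
and let $\hat\Gamma(s)=\int_0^\infty e^{-st}\Gamma(t)dt$. On bounded continuous functions $y:[0,\infty)\to\R^d$, define
\[
(\mathcal T_sy)(t)=\int_0^\infty e^{-s\tau}\Gamma(\tau)y(t+\tau)\,d\tau .
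\]
The linearization of Eq.~\eqref{eq:w} reduces to $\bar p=\mathcal T_\rho\bar p$, which expresses the present deviation in terms of expected future deviations. The next lemma says that this feedback is at least as unstable as the empirical model, whatever the control cost.

\begin{lemma}\label{lem:back}
There is $s_*\ge\lambda$ such that $\Xi=\ker(I-\hat\Gamma(s_*))$ is nontrivial and $I-\mathcal T_s$ is invertible for every $s>s_*$.
\end{lemma}
\begin{proof}
If $\M\zeta=\lambda\zeta$, then $\zeta=(\lambda+A)^{-1}\Pi\zeta$. Thus $\Pi$ maps this eigenspace isomorphically onto the set of fixed vectors of $\Pi(\lambda+A)^{-1}$ in $\R^d$.

In case (Q), $\Gamma(t)=\Pi e^{-tA}\Pi$, and we take $s_*=\lambda$. The kernel $\tilde\Gamma(t)=\Pi e^{t\M}\Pi$ has norm at most $e^{\lambda t}$. By Duhamel's formula,
\[
\tilde\Gamma=\Gamma+\Gamma*\tilde\Gamma=\Gamma+\tilde\Gamma*\Gamma .
\]
For $s>\lambda$, the inverse of $I-\mathcal T_s$ is therefore $I+\tilde{\mathcal T}_s$, where $\tilde{\mathcal T}_s$ is defined with $\tilde\Gamma$ in place of $\Gamma$.

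In case (G), let $G_t(x,y)$ be the positive symmetric kernel of $e^{-tA}$. Then
\[
\Gamma(t)=\iint\frac12\left(\frac{r(y)}{r(x)}+\frac{r(x)}{r(y)}\right)G_t(x,y)\,df_\infty(x)\,df_\infty(y)\ \ge\ \langle1,e^{-tA}1\rangle .
\]
Hence $\hat\Gamma(\lambda)\ge\langle1,(\lambda+A)^{-1}1\rangle=1$. The function $\hat\Gamma$ is continuous and decreases strictly to zero, so $\hat\Gamma(s_*)=1$ for some $s_*\ge\lambda$. For $s>s_*$ we have $\|\mathcal T_s\|=\hat\Gamma(s)<1$.
\end{proof}

\subsubsection{Contraction analysis of the nonlinear system}

Set $\gamma=s_*-\rho>0$. For $\xi\in\Xi$, the decaying function $e^{-\gamma t}\xi$ solves $\bar p=\mathcal T_\rho\bar p$. We now show that it gives rise to an equilibrium.

\begin{theorem}\label{thm:no}
Let a game of type (Q) or (G) reproduce the empirical model, and let $f_\infty$ be a steady state with $\lambda(f_\infty)>\rho\ge0$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a phantom with $|p(t,x)|\le\epsilon e^{-\gamma t}$, for which $f_t/f_\infty\to1$ exponentially in $L^2(f_\infty)$.
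\item[(ii)] Suppose that $\lambda(f_\infty)$ is the only nonnegative eigenvalue of $\M$, as is always the case for $d=1$. Then every probability density $f_0$ with $\|f_0/f_\infty-1\|_{L^2(f_\infty)}$ small enough is the initial density of an equilibrium that converges to $f_\infty$ in the same sense.
\end{itemize}
Consequently, no game of type (Q) or (G) with $0\le\rho<\lambda_*$ is faithful.
\end{theorem}

\begin{proof}
\emph{Step 1: the equations.} We treat $\pi=\nabla w$, $\bar p$ and $\zeta$ as independent unknowns, and abbreviate
\[
\nu=\Pi\zeta,\qquad\mu=\mu_\infty+\nu,\qquad n=\nabla^*\zeta,\qquad p=\nabla_\pi K(\cdot,\mu,\pi).
\]
We solve Eqs.~\eqref{eq:w} and \eqref{eq:zeta} in the mild form
\begin{align}
\pi(t)&=\int_0^\infty e^{-\rho s}e^{-sA}\big[r\,\bar p(t+s)\big]ds+N_1(t),\label{eq:m1}\\
\bar p(t)&=\int r^{-1}\pi(t)\,df_\infty+N_2(t),\label{eq:m2}\\
\partial_t\zeta&=\M\zeta+\mathsf P(r^{-1}\pi)+N_3,\label{eq:m3}
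\end{align}
with nonlinear terms
\begin{align*}
N_1(t)&=\int_0^\infty e^{-\rho s}\nabla P_s\Big[\nu\cdot\pi+K(\cdot,\mu,\pi)+\bar p\cdot\big(R(\cdot,\mu)-R\big)\Big](t+s)\,ds,\\
N_2&=\int\big(p-r^{-1}\pi+pn\big)df_\infty,\\
N_3&=\mathsf P\big[p-r^{-1}\pi+(\nu+p)n\big].
\end{align*}
Choose $\eta\in(0,\gamma)$ so that $\M$ has no spectrum in $[-2\eta,0)$. We work with continuous functions and the norms
\begin{align*}
\|(\pi,\bar p,\zeta)\|&=\sup_{t\ge0}\Big[e^{\gamma t}\big(\|\pi\|_\infty+|\bar p|\big)+e^{\eta t}\|\zeta\|_\VV\Big],\\
\|N\|&=\sup_{t\ge0}\Big[e^{(\gamma+\eta)t}\big(\|N_1\|_\infty+|N_2|\big)+e^{\eta t}\|N_3\|_\HH\Big].
\end{align*}
For $\pi$ and $N_1$, continuity means joint continuity in $(t,x)$.

\emph{Step 2: the linear problem.} Regard $N$ as given, and fix $\xi\in\Xi$. Insert Eq.~\eqref{eq:m1} into Eq.~\eqref{eq:m2}, and look for
\begin{equation}\label{eq:pbar}
\bar p(t)=e^{-\gamma t}\xi+e^{-(\gamma+\eta)t}y(t).
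\end{equation}
This gives
\[
(I-\mathcal T_{s_*+\eta})y=e^{(\gamma+\eta)t}\Big(\int r^{-1}N_1\,df_\infty+N_2\Big),
\]
which has a unique bounded solution by Lemma~\ref{lem:back}. Equation~\eqref{eq:m1} then determines $\pi$, and Eq.~\eqref{eq:grad} bounds it.

Let $\HH_+$ be the finite-dimensional span of the eigenvectors of $\M$ with nonnegative eigenvalues. Let $\mathsf P_+$ be the orthogonal projection onto it, and $\mathsf P_-=I-\mathsf P_+$. By density, there is a subspace $Z\subset\{\nabla\phi:\phi\in C_c^\infty\}$ that $\mathsf P_+$ maps isomorphically onto $\HH_+$. Put $S=\mathsf P(r^{-1}\pi)+N_3$ and define
\begin{equation}\label{eq:plus}
\mathsf P_+\zeta(t)=-\int_t^\infty e^{(t-s)\M}\mathsf P_+S(s)\,ds .
\end{equation}
The requirement $\zeta(0)\in Z$ now determines $\zeta(0)$. We obtain $\mathsf P_-\zeta$ from the forward Duhamel formula, using
\[
\|e^{t\M}\mathsf P_-\|_{\VV\to\VV}\le Ce^{-2\eta t},\qquad
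\|e^{t\M}\mathsf P_-\|_{\HH\to\VV}\le Ct^{-1/2}e^{-2\eta t}.
\]
We have constructed a linear solution operator for Eqs.~\eqref{eq:m1}--\eqref{eq:m3}, with
\[
\|(\pi,\bar p,\zeta)\|\le C(|\xi|+\|N\|).
\]

\emph{Step 3: the fixed point.} By Eq.~\eqref{eq:K},
\begin{gather*}
|K|\le C|\pi|^2,\qquad|p-r^{-1}\pi|\le C|\pi|(|\pi|+|\nu|),\qquad
|\nabla_x(R(\cdot,\mu)-R)|\le C|\nu|,
\end{gather*}
and the corresponding bounds for differences hold. In $N_1$, apply the second bound in Eq.~\eqref{eq:grad} to the first two terms, and the first bound to the last term. In $N_2$ and $N_3$, use $\|n\|_{L^2(f_\infty)}=\|\zeta\|_\VV$. Each term of $N_1$ and $N_2$ has one factor that decays at rate $\gamma$ and another that decays at rate at least $\eta$. Each term of $N_3$ has two factors that decay at rate at least $\eta$.

Thus the map $(\pi,\bar p,\zeta)\mapsto N$ vanishes at zero and has Lipschitz constant at most $C\delta$ on the ball of radius $\delta\le1$. For small $\xi$, the contraction principle gives a solution of norm $O(|\xi|)$.

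\emph{Step 4: the solution is a phantom.} Since $\zeta(0)$ is a small element of $Z$, the function $n(0)$ is uniformly small. Hence $f_0=f_\infty(1+n(0))$ is a probability density. By Eq.~\eqref{eq:m3}, $f_t=f_\infty(1+n(t))$ satisfies
\[
\int\phi\,df_t=\int P_t\phi\,df_0+\int_0^t\!\!\int(\nu+p)\cdot\nabla P_{t-s}\phi\;df_s\,ds,\qquad\phi\in C_c^\infty .
\]
So does the law of the diffusion with drift $\mu_t-\nabla\Phi+p$ started from $f_0$. By Eq.~\eqref{eq:grad} and Gronwall's inequality in total variation, the two coincide. The moments of $f_t$ are bounded because $\nu+p$ is bounded. Its mean is $\mu_t$, and $\int p\,df_t=\bar p$ by Eq.~\eqref{eq:m2}. In particular, $\mu$ is $C^1$ and satisfies Eq.~\eqref{eq:mudot}.

Define
\[
w(t)=\int_0^\infty e^{-\rho s}P_s\big[\nu\cdot\pi+K(\cdot,\mu,\pi)+\bar p\cdot R(\cdot,\mu)\big](t+s)\,ds .
\]
The integral converges even for $\rho=0$, since the bracket grows at most linearly in $x$ and decays exponentially in time. By Eq.~\eqref{eq:m1}, $\nabla w=\pi$, so $w$ solves Eq.~\eqref{eq:w} in distributions. Interior regularity for the heat equation makes $\nabla w$ locally H\"older continuous in $x$, and then gives $w\in C^{1,2}$. Therefore $v=V(x,\mu_t)-w$ and $f$ form an equilibrium. If $\xi\ne0$, then $\bar p\not\equiv0$ by Eq.~\eqref{eq:pbar}. This proves (i).

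\emph{Step 5: prescribed initial density.} The contribution of $\xi$ to $\mathsf P_+\zeta(0)$ in Eq.~\eqref{eq:plus} is, under the hypothesis of (ii),
\[
-\frac1{\lambda+\gamma}\,\mathsf P_+\big[r^{-1}(s_*+A)^{-1}(r\xi)\big].
\]
This defines an isomorphism $\Xi\to\HH_+$. In case (Q), that was shown in the proof of Lemma~\ref{lem:back}. In case (G), both spaces are one-dimensional, and the functions $r^{-1}(s_*+A)^{-1}r$ and $(\lambda+A)^{-1}1$ are positive, the latter spanning $\HH_+$.

In Step 2 we may therefore prescribe $\zeta(0)\in\VV$ and solve for $\xi$. The resulting bound is $C(\|\zeta(0)\|_\VV+\|N\|)$. Choose $\zeta(0)$ with $\nabla^*\zeta(0)=f_0/f_\infty-1$. Steps 3 and 4 then give the equilibrium in (ii), where $f_0$ is now a probability density by assumption.
\end{proof}

\subsection{Impatient Agents: Reduction to Steady States}

We turn to the explicit game with $\rho>0$. Here $p=\nabla w$ and $K=\frac12|p|^2$, and we may replace $R$ by $x$ after changing $\kappa$. Write $b=\mu_t-\nabla\Phi$ and $B=b+p$. The gradient of Eq.~\eqref{eq:w} and the FP equation read
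\begin{align}
\rho p-\partial_tp-\nabla\big(D\dv p+b\cdot p+\tfrac12|p|^2\big)&=\bar p,\label{eq:p}\\
\partial_tf+\dv(Bf)&=D\Delta f.\label{eq:fp}
\end{align}
The functions $\mu$ and $\bar p$ are bounded and continuous, by the definition of an equilibrium. We call an equilibrium \emph{stationary} if $p$ and $f$ do not depend on time. In that case $D\nabla f=Bf$, because $B$ is a gradient.

\begin{lemma}\label{lem:bound}
Every equilibrium of the explicit game with $\rho>0$ satisfies
\[
\|p(t,\cdot)\|_\infty\le C\int_0^\infty e^{-cs}|\bar p(t+s)|\,ds,
\]
where $c$ and $C$ depend only on $U$ and $\sigma$. In particular, it is a phantom if and only if $\bar p\not\equiv0$.
\end{lemma}
\begin{proof}
Fix $t>0$, and condition the equilibrium process on $X_t=x$. For $f_t$-almost every $x$, we have $\E\int_t^\infty e^{-\rho s}|X_s|^jds<\infty$ for all integers $j\ge1$. These points are dense, since the noise is nondegenerate. Given such an $x$ and any $x'$, let $X'$ start from $x'$ at time $t$ and be coupled to $X$ as in Eq.~\eqref{eq:couple}, with $k_s=\mu_s+p_s$ and $p_s=p(s,X_s)$.

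By It\^o's formula and Eq.~\eqref{eq:w}, the drift of $e^{-\rho s}w(s,X_s')$ is
\[
e^{-\rho s}\big(p_s\cdot\nabla w-\tfrac12|\nabla w|^2-\bar p\cdot X_s'-\kappa\big)
\le e^{-\rho s}\big(\tfrac12|p_s|^2-\bar p\cdot X_s'-\kappa\big).
\]
For $X$ in place of $X'$, equality holds. Subtracting gives
\begin{align*}
w(t,x)-w(t,x')\le{}&\int_t^Te^{-\rho(s-t)}|\bar p(s)|\,\E|X_s-X_s'|\,ds\\
&+e^{-\rho(T-t)}\E\big|w(T,X_T)-w(T,X_T')\big|.
\end{align*}
The last term tends to zero along a sequence $T\to\infty$, by the moment bounds and the polynomial growth of $\nabla w$. Equation~\eqref{eq:couple} gives the stated Lipschitz bound on $w$, which extends to all $x$ and to $t=0$ by continuity.
\end{proof}

Thus $p$ is bounded. Interior parabolic estimates applied repeatedly to Eq.~\eqref{eq:p} show that all spatial derivatives of $p$ and $\partial_tp$ grow at most polynomially in $x$, uniformly in $t$. Applied to Eq.~\eqref{eq:fp}, they bound the spatial derivatives of $f$ near $x$ by a polynomial in $|x|$ times the mass in a surrounding parabolic cylinder. Since all moments are bounded, $\{f_t:t\ge1\}$ is bounded in the Schwartz class. These bounds justify the integrations by parts and the passages to the limit below.

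The next lemma adapts the argument of Ref.~\onlinecite{hofer} from the torus to our setting.

\begin{lemma}\label{lem:lyap}
Consider an equilibrium of the explicit game with $\rho>0$. Every sequence of times tending to infinity has a subsequence $t_n$ along which $(p,f,\mu,\bar p)(t_n+\cdot)$ converges locally uniformly to a stationary equilibrium.
\end{lemma}
\begin{proof}
Let $J=B-D\nabla\log f$, so that $\partial_tf=-\dv(Jf)$ and $\dot\mu=\int J\,df$. Set
\[
\mathcal H=\int\big(D\dv p+b\cdot p+\tfrac12|p|^2\big)df,\qquad
\mathcal F=\int(D\log f+\Phi)\,df-\tfrac12|\mu|^2 .
\]
Both are bounded for $t\ge1$. By Eq.~\eqref{eq:p},
\[
\dot{\mathcal H}=\dot\mu\cdot\bar p+\int J\cdot\partial_tp\,df+\int(\rho p-\partial_tp-\bar p)\cdot J\,df=\rho\int p\cdot J\,df .
\]
Also $\dot{\mathcal F}=\int(p-J)\cdot J\,df$. (To differentiate the entropy, use $\log(f+\varepsilon)$ and let $\varepsilon\downarrow0$.) Hence
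\[
\frac d{dt}(\mathcal H-\rho\mathcal F)=\rho\int|J|^2df,\qquad\text{and so}\qquad\int_1^\infty\!\!\int|J|^2df_t\,dt<\infty .
\]
By compactness, a subsequence of the shifts converges, with spatial derivatives and moments, to a solution of Eqs.~\eqref{eq:p} and \eqref{eq:fp}. The last bound implies $Bf=D\nabla f$ in the limit. The limiting density is therefore positive and independent of time. It follows that $\mu$, $B$ and $p$ are independent of time as well.
\end{proof}

\begin{theorem}\label{thm:red}
Consider the explicit game in any dimension, with $\rho>\max(\lambda_*,0)$.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that every phantom satisfies $\liminf_{t\to\infty}|\bar p(t)|\ge\delta$.
\item[(ii)] The game is faithful if and only if it has no stationary phantom.
\item[(iii)] If also $\rho>\alpha$, the game is faithful.
\end{itemize}
\end{theorem}
\begin{proof}
We first claim that there is no sequence of equilibria $(p_n,f_n)$ such that
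\[
0<\varepsilon_n:=|\bar p_n(0)|=\sup_{t\ge0}|\bar p_n(t)|\to0,
\]
and such that $f_n(t)$ converges weakly, together with its mean and locally uniformly in $t$, to a steady state $f_\infty$ of the empirical model.

Suppose that there is one. By Lemma~\ref{lem:bound}, the fields $q_n=p_n/\varepsilon_n$ are uniformly bounded. Divide Eq.~\eqref{eq:p} by $\varepsilon_n$, and use the interior estimates to pass to a limit along a subsequence. We obtain a bounded gradient field $q$, whose derivatives grow at most polynomially, with
\[
\partial_tq=(\rho-\M)q,\qquad|\Pi q(0)|=1 .
\]
Then $\frac d{dt}\|q\|_\HH^2\ge2(\rho-\lambda_*)\|q\|_\HH^2$. This contradicts boundedness and proves the claim.

Next, there is $\delta>0$ such that every stationary phantom has $|\bar p|\ge\delta$. Otherwise, take stationary phantoms with $\bar p_n\to0$, so that $\|p_n\|_\infty\to0$. Testing the stationary FP equation with $|x|^2$ gives
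\[
\int x\cdot\nabla U\,df_n\le Dd+\|p_n\|_\infty\int|x|\,df_n .
\]
Hence the means $\mu_n$ are bounded. A subsequence of $f_n\propto\exp([\mu_n\cdot x-\Phi+w_n]/D)$ then converges to a steady state, contrary to the claim.

Now take any equilibrium. By Lemma~\ref{lem:lyap}, the limit points of $|\bar p(t)|$ lie in $\{0\}\cup[\delta,\infty)$. They form an interval, so either $\liminf|\bar p|\ge\delta$ or $\bar p\to0$.

Suppose that $\bar p\to0$. If $\bar p$ does not vanish for all large times, there are $t_n\to\infty$ with $|\bar p(t_n)|=\sup_{t\ge t_n}|\bar p(t)|>0$. By Lemmas~\ref{lem:bound} and \ref{lem:lyap}, a subsequence of the corresponding shifts contradicts the claim. Hence $\bar p=0$ on some interval $[T,\infty)$. Lemma~\ref{lem:bound} gives $|\bar p(t)|\le C\int_t^T|\bar p|$ for $t\le T$, so $\bar p\equiv0$ by Gronwall's inequality. The equilibrium is then empirical, which proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:lyap}.

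For (iii), multiply the stationary form of Eq.~\eqref{eq:p} by $pf$ and integrate:
\[
\int\Big(D|\nabla p|^2+p\cdot(\rho I+\nabla^2U)p+|p-\bar p|^2\Big)df=0 .
\]
If $\rho>\alpha$, this forces $p=0$, and (ii) applies.
\end{proof}

\subsection{The Sharp Threshold}

It remains to exclude stationary phantoms, of any amplitude, for $\lambda_*<\rho\le\alpha$. We do so under the assumption
\begin{equation}\label{eq:S}
d=1,\qquad U\text{ is even},\qquad U''\text{ is nondecreasing on }[0,\infty),\qquad U''(0)\ge-\tfrac12 .
\end{equation}
In particular $\Phi''\ge\frac12$. Let $f^\circ\propto e^{-\Phi/D}$ be the zero mean steady state, and let $\lambda^\circ=\lambda(f^\circ)$.

For a stationary equilibrium $(p,f)$ of the explicit game, define
\[
\mathcal S=\rho+\Phi''-D\partial_{xx}-B\partial_x .
\]
This operator is symmetric in $L^2(f)$. By the Feynman--Kac formula it obeys a maximum principle: a bounded $z$ with $\mathcal Sz\ge0$ on $\R$ is nonnegative, and the same holds on $[0,\infty)$ if $z(0)=0$. Let $g$ be the bounded solution of $\mathcal Sg=1$, so that $0\le g\le1/\rho$. Equation~\eqref{eq:p} says that $\mathcal Sp=\bar p$. Hence
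\begin{equation}\label{eq:gain}
p=\bar p\,g,\qquad\text{and}\qquad\int g\,df=1\ \text{ for a stationary phantom}.
\end{equation}
The number $\int g\,df$ measures the mean response to an expected deviation. We show that it is largest at the zero mean state. Write $g^\circ$ for the function $g$ associated with $(0,f^\circ)$.

\begin{lemma}\label{lem:ghs}
Assume Eq.~\eqref{eq:S} and $\rho>0$. Every stationary equilibrium of the explicit game satisfies
\[
\int g\,df\le\int g^\circ\,df^\circ .
\]
\end{lemma}
\begin{proof}
Write $\check z(x)=z(-x)$. Let $\chi=\Phi'-x/2$, which is odd and nondecreasing, and let $\bar\chi=\int\chi\,df$. From $\int B\,df=0$ we obtain
\begin{equation}\label{eq:chi}
\bar p=\bar\chi-\mu/2 .
\end{equation}
If $f$ is even, then $\mu=\bar p=0$ and $f=f^\circ$, and there is nothing to prove. Assume that $f$ is not even, and define
\[
k=\mu+p,\qquad\theta=D\log(f/\check f),\qquad
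O=\mu\Phi'+(\bar p+\rho\mu)x=\mu\chi+(\bar\chi+\rho\mu)x .
\]
Then $B=k-\Phi'$, $\theta'=k+\check k$, and $\mathcal Sk=O'$.

\emph{Step 1: the force $k$ has one sign.} Let $Q=DB'+B^2/2$. By the stationary form of Eq.~\eqref{eq:w},
\[
Q=-D\Phi''+\tfrac12(\mu-\Phi')^2+\rho w-\bar p\,x+\text{const}.
\]
Since $w=D\log f+\Phi-\mu x+\text{const}$, it follows that
\begin{equation}\label{eq:Q}
Q-\check Q=\rho\theta-2O .
\end{equation}
On the other hand, put $m=(f\check f)^{1/2}$. Directly from the definition of $Q$,
\[
Q-\check Q=D\theta''+\tfrac12(B-\check B)\theta'=D(m\theta')'/m .
\]
Multiply Eq.~\eqref{eq:Q} by $(f-\check f)/2=m\sinh(\theta/2D)$, and integrate by parts. Since $O$ is odd,
\[
\int O\,df=\frac12\int m\Big(\rho\,\theta\sinh\frac\theta{2D}+\frac12(\theta')^2\cosh\frac\theta{2D}\Big)dx>0 .
\]
The left side equals $\mu(2\bar\chi+\rho\mu)$. Thus $\mu\ne0$, and after a reflection we may assume $\mu>0$. Then $\bar\chi+\rho\mu>0$, so $O'>0$. The maximum principle gives $k\ge0$. Hence $\theta$ is nondecreasing, and
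\begin{equation}\label{eq:order}
f\ge\check f\ \text{ on }[0,\infty),\qquad\bar\chi\ge0,\qquad\bar p\ge-\mu/2,
\end{equation}
where the last inequality uses Eq.~\eqref{eq:chi}.

\emph{Step 2: $Q\le\check Q$ on $[0,\infty)$.} Since $\theta'=2\mu+\bar p(g+\check g)$,
\[
\Big(O-\frac\rho2\theta\Big)'=\mu\Phi''+\bar p\Big(1-\frac\rho2(g+\check g)\Big).
\]
The factor multiplying $\bar p$ lies in $[0,1]$. Because $\Phi''\ge\frac12$ and $\bar p\ge-\mu/2$, the right side is nonnegative. The function $O-\rho\theta/2$ vanishes at zero, so Eq.~\eqref{eq:Q} gives the assertion.

\emph{Step 3: a reflection inequality.} Let $\psi=\sqrt f$. We claim that if $z\ge0$ is bounded, and $\varphi=\mathcal Sz$ is even and nonnegative, then
\begin{equation}\label{eq:refl}
z\psi\ge\check z\check\psi\quad\text{on }[0,\infty).
\end{equation}
Indeed,
\[
\psi\,\mathcal S\,\psi^{-1}=-D\partial_{xx}+\frac Q{2D}+\rho+\Phi'' .
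\]
The function $y=z-\check z\check\psi/\psi$ therefore satisfies
\[
\psi\,\mathcal Sy=\varphi\,(\psi-\check\psi)+\frac{\check Q-Q}{2D}\,\check z\check\psi\ \ge0\quad\text{on }[0,\infty).
\]
It is bounded on $[0,\infty)$ by Eq.~\eqref{eq:order}, and $y(0)=0$. The maximum principle proves Eq.~\eqref{eq:refl}.

Apply this to $z=g$ and to $z=k$. Multiplying the resulting inequalities, and using $\psi\ge\check\psi$, we obtain
\begin{equation}\label{eq:two}
kgf\ge\check k\check g\check f,\qquad kf\ge\check k\check f\qquad\text{on }[0,\infty).
\end{equation}

\emph{Step 4: comparison.} Let $Y$ be the diffusion with drift $-\Phi'$ and noise $\sigma$. Then
\[
g^\circ(x)=\E_x\int_0^\infty\exp\Big(-\int_0^t[\rho+\Phi''(Y_s)]\,ds\Big)dt .
\]
The process $|Y|$ is a one-dimensional diffusion, and so is stochastically increasing in its starting point. By Eq.~\eqref{eq:S}, $g^\circ$ is therefore even and nonincreasing on $[0,\infty)$.

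We have $\mathcal Sg^\circ=1-k(g^\circ)'$. The symmetry of $\mathcal S$ gives
\[
\int g\,df=\int g^\circ\,df+\int(g^\circ)'\,kg\,df .
\]
The last integral is nonpositive by the first inequality in Eq.~\eqref{eq:two}. By the second,
\[
D\Big(\frac{f+\check f}{f^\circ}\Big)'=\frac{kf-\check k\check f}{f^\circ}\ge0\quad\text{on }[0,\infty).
\]
Thus the law of $|x|$ under $f$ has a nondecreasing density with respect to its law under $f^\circ$. Since $g^\circ$ is nonincreasing in $|x|$, we conclude that $\int g^\circ df\le\int g^\circ df^\circ$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume Eq.~\eqref{eq:S}, and let $\sigma>0$ be arbitrary. Then $\max(\lambda_*,0)=\max(\lambda^\circ,0)$, and the following hold.
\begin{itemize}
\item[(i)] If $0\le\rho<\lambda^\circ$, no game of type (G) with discount rate $\rho$ is faithful, whatever its control cost and coupling.
\item[(ii)] If $\rho>\max(\lambda^\circ,0)$, the explicit game is faithful. From each $f_0\in\mathcal P$ it has exactly one equilibrium flow, and the equilibrium control is $u=\mu_t-x$.
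\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is contained in Theorem~\ref{thm:no}.

Let $\rho>0$, and suppose that some stationary equilibrium has $\int g\,df=1$. Consider the operators of Section~\ref{sec:unc} at $f^\circ$, for which $g^\circ=(\rho+A)^{-1}1$. Lemma~\ref{lem:ghs} gives $\Pi g^\circ\ge1$. Hence
\[
\langle g^\circ,(\M-\rho)g^\circ\rangle=(\Pi g^\circ)^2-\Pi g^\circ\ge0,
\]
and so $\rho\le\lambda^\circ$.

We use this implication twice. First, let $f_\infty$ be a steady state with $\lambda(f_\infty)>0$. For $\rho=\lambda(f_\infty)$, the stationary equilibrium $(0,f_\infty)$ has $\int g\,df_\infty=1$, as in the proof of Lemma~\ref{lem:back}. Thus $\lambda(f_\infty)\le\lambda^\circ$, which proves the first assertion. Second, by Eq.~\eqref{eq:gain}, there is no stationary phantom when $\rho>\max(\lambda^\circ,0)$. Theorem~\ref{thm:red}(ii) now gives (ii).
\end{proof}

\subsection{Results for the Quartic Model}

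In one dimension, the potential in Eq.~\eqref{eq:quartic} satisfies Eq.~\eqref{eq:S} for $0<\alpha\le1/2$. This includes the unimodal case $\alpha=0.5$ computed in Ref.~\onlinecite{gbt}. At the zero mean state, $\langle1,A^{-1}1\rangle=\operatorname{Var}(f^\circ)/D$. Hence $\lambda^\circ>0$ exactly when $\operatorname{Var}(f^\circ)>D$, which is the flocking regime $\sigma<\sigma_c(\alpha)$ \cite{dawson,tugaut}. In that regime, $\lambda^\circ$ is the unique positive root of
\[
1-\langle1,(\lambda+A)^{-1}1\rangle=0 .
\]
This is the characteristic equation derived in Ref.~\onlinecite{gbt} for the \emph{uncontrolled} model. By Theorem~\ref{thm:sharp}, for $\alpha\le1/2$ its root is also the infimum of the discount rates of faithful games.

For every $d$ and $\alpha>0$, Theorems~\ref{thm:no} and \ref{thm:red} place the corresponding infimum, over games of type (Q), between $\lambda_*$ and $\alpha$. A constant test field in Eq.~\eqref{eq:form}, at the zero mean state $f^\circ\propto e^{-\Phi/D}$, gives
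\[
\lambda_*\ge\alpha\Big(1-\frac{d+2}{d}\int|x|^2df^\circ\Big).
\]
If $\alpha\le1$, then $f^\circ$ concentrates at the origin as $\sigma\to0$. The infimum therefore tends to $\alpha$ in every dimension.

\section{Conclusions}

Homogeneous flocking can be reproduced exactly by a mean-field game at any discount rate. Whether it is the only equilibrium behavior depends on the patience of the agents. If they discount more slowly than the empirical instability grows, then additional equilibria are unavoidable throughout the class of games considered here. If they discount faster, the explicit coupling in Eq.~\eqref{eq:F} admits no additional equilibria near the empirical rule, and under Eq.~\eqref{eq:S} it admits none at all. The restabilization in Theorem~\ref{thm:no}(ii) resembles the one observed in Ref.~\onlinecite{gbt}, although that game does not reproduce the empirical model exactly.

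Some cases remain open. We have not treated the endpoint $\rho=\max(\lambda_*,0)$, or nonquadratic control costs in dimension $d\ge2$. Outside Eq.~\eqref{eq:S}, and in particular for the quartic potential with $\alpha>1/2$, we have reduced faithfulness of the explicit game for $\max(\lambda_*,0)<\rho\le\alpha$ to a stationary problem, but have not decided it.

For mechanism design, the lower bound can be computed from the target behavior alone, before any cost is chosen. A designer who wants patient agents to follow a rule with an unstable state must either accept other equilibria or leave this class of games, for instance by letting the price of control depend on the state of the population.

\end{document}
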